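\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\vep}{\varepsilon}

\title{Exact Width Constants for Confidence Sequences\\ under Infinite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how narrow a confidence sequence for the mean of i.i.d.\ data can eventually be, when all that is known is a bound $v$ on the $p^{th}$ central moment. For $p\in(1,2)$ and every fixed error level $\alpha<1/(2e)$, the optimal almost sure width is $2v^{1/p}(\log(1/\alpha)/n)^{(p-1)/p}$, leading constant included. At a given distribution, $v$ is replaced by the slack $\Delta$, the amount by which $v$ exceeds the true moment. No single procedure is optimal for all values of the slack. We give an exact formula for the infimum of the error levels at which a prescribed dependence on $\Delta$ can be achieved. For $p=2$, we attain the sharp iterated logarithm width with the true variance, using only a variance bound. Coverage is nonasymptotic throughout, and the lower bounds apply to all confidence sequences.
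\end{abstract}

\section{Introduction}

In a sequential experiment, the decision to stop is made after looking at the data. An interval designed for one sample size loses its guarantee under such a rule. Confidence sequences~\cite{DR67,HRMS21} repair this by covering the parameter at all sample sizes at once.

To be specific, suppose that $X_1,X_2,\ldots$ are i.i.d.\ with mean $\mu$, and that $\E|X_1-\mu|^p\le v$ for known $p\in(1,2]$ and $v>0$. Intervals $I_n$ computed from the first $n$ observations form a $(1-\alpha)$-\textit{confidence sequence} (CS) if $\PP(\mu\in I_n\text{ for all }n)\ge1-\alpha$ under every such distribution. The question is how short these intervals can be.

\medskip\noindent\textbf{Literature.}
Wang and Ramdas~\cite{WR23} built confidence sequences for heavy-tailed data from Catoni's influence function~\cite{Cat12}. Our starting point is the main theorem of Bhatt, Fang, Li and Samorodnitsky~\cite[Theorem 3]{BFLS22}, which gives a Catoni-style CS of width $O(n^{-(p-1)/p}\log n)$. Stitching was later used to tighten such bounds~\cite{FBLS,WSCC24,WCMR24}, and yields the order $(\log\log n/n)^{(p-1)/p}$. The lower bounds in~\cite{BFLS22,FBLS} concern Catoni-style constructions. For i.i.d.\ data and $p<2$, the bare order $n^{-(p-1)/p}$ is implicit in the classical proof of the Marcinkiewicz--Zygmund strong law~\cite{MZ37}, with a constant that is polynomial in $1/\alpha$. Our subject is the best possible constant.

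Sharp constants are known in neighboring problems. For one sample size, Devroye et al.~\cite{DLLO16} proved a lower bound of order $v^{1/p}(\log(1/\alpha)/n)^{(p-1)/p}$, and van Parys and Zwart~\cite{PZ26} identified the minimax constant in the limit $\alpha\downarrow0$. Intervals based on Kullback--Leibler projections adapt to the distribution~\cite{AJK21}, and have an optimality theory that also lets $\alpha\downarrow0$~\cite{DBJ25}. Ramdas and Martinez-Taboada~\cite{RM26} use the criterion adopted here: nonasymptotic coverage over a class, and almost sure efficiency at each i.i.d.\ law, with $\alpha$ fixed. They reach the half-width $\sigma\sqrt{2\log\log n/n}$, where $\sigma^2$ is the true variance, given a bound on a moment of order $p>2$. We treat the remaining range $p\in(1,2]$.

The new results are the following.
\begin{itemize}
\item For $p<2$ and any $\vep>0$, we give a closed-form CS whose width is eventually at most $2(1+\vep)v^{1/p}(\log(1/\alpha)/n)^{(p-1)/p}$ under every distribution in the class. No CS achieves this with $1-\vep$. Both statements hold at each fixed $\alpha<1/(2e)\approx0.18$.
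\item We find the optimal constant at each individual distribution, and we characterize which constants can be achieved simultaneously. Adapting to a small unknown slack $\Delta$ costs a term $\log\log(v/\Delta)$, with coefficient exactly one.
\item For $p=2$, we obtain the true-variance width of~\cite{RM26} with no moment beyond the second.
\end{itemize}

Our coverage proofs use the i.i.d.\ assumption, whereas those of~\cite{WR23,WCMR24,RM26} allow martingale dependence. The sample size from which our intervals become narrow is very large, and we have not tried to reduce it. The results identify the limits of the problem and are not a practical substitute for Catoni-style intervals.

\medskip\noindent\textbf{Organization.}
Sec.~\ref{sec:PF} sets up the optimality criterion. Sec.~\ref{sec:UB} constructs the basic CS, and Sec.~\ref{sec:LB} gives the lower bound. Sec.~\ref{sec:OPT} states the main theorem and its finite variance counterpart. The proofs are collected in Sec.~\ref{sec:proofs}.

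\section{Problem Formulation}\label{sec:PF}

Fix $p\in(1,2]$ and $v>0$, and put
\[
q=\frac{p}{p-1},\qquad r=\frac1{p-1}=\frac qp\ge1 .
\]
Let $\cP$ be the set of distributions $P$ on $\mathbb R$ with a mean $\mu(P)$ and a nonnegative \textit{slack}
\[
\Delta(P):=v-\E_P|X_1-\mu(P)|^p .
\]
Consider closed intervals $I_n=[L_n,U_n]$ whose endpoints $L_n\le U_n$ are measurable functions of $X_1,\ldots,X_n$, possibly infinite. Write
\[
\err(P):=\PP_P\big(\mu(P)\notin I_n\text{ for some }n\ge1\big).
\]
The intervals form a $(1-\alpha)$-CS if $\err(P)\le\alpha$ for all $P\in\cP$. The width is $W_n=U_n-L_n$. For $p<2$ we measure it by the random variable
\[
\Gamma:=\tfrac12\limsup_{n\to\infty}n^{1/q}W_n .
\]
A \textit{profile} is a continuous non-decreasing function $c:[0,v]\to[0,\infty)$. It is \textit{attainable at level $\alpha$} if a single $(1-\alpha)$-CS satisfies
\begin{equation}\label{eq:attain}
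\Gamma\le c(\Delta(P))\quad P\text{-almost surely, for every }P\in\cP .
\end{equation}
Indexing by the slack is natural: Theorem~\ref{thm:main}(a) shows that the best constant at $P$ depends on $P$ only through $\Delta(P)$.

\medskip\noindent\textbf{Objective.} We want the smallest almost sure bound on $\Gamma$ at each distribution, and a description of the attainable profiles.

\section{Confidence Sequence for Infinite Variance via the Sample Range}\label{sec:UB}

The upper and lower bounds are expressed through the same functional. A \textit{chain} is a finite sequence $v\ge d_0>d_1>\cdots>d_m\ge0$. Its $k^{th}$ \textit{link} starts at $d_{k-1}$ and has length $d_{k-1}-d_k$. For a non-decreasing $c:[0,v]\to[0,\infty]$, define
\begin{equation}\label{eq:A}
\pi_k:=\exp\Big\{-\frac{c(d_{k-1})^q}{(d_{k-1}-d_k)^r}\Big\},\qquad
A(c):=\sup_{\text{chains}}\Big\{1-\prod_{k=1}^m(1-\pi_k)\Big\}.
\end{equation}
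We call $\pi_k$ the risk of the link, and $1-\prod_k(1-\pi_k)$ the risk of the chain.

Informally, a chain describes a distribution with $m$ rare atoms at widely separated scales. The $k^{th}$ atom uses $d_{k-1}-d_k$ of the moment bound. Until it is observed, the data suggest a slack of $d_{k-1}$. With probability about $\pi_k$, it stays hidden until the interval has become too short to contain its contribution to the mean.

\begin{lemma}\label{lem:A}
Let $c:[0,v]\to[0,\infty]$ be non-decreasing.
\begin{itemize}
\item[(i)] If $c=w$ on $[0,d]$ and $c=\infty$ on $(d,v]$, where $w^q\ge d^r>0$, then $A(c)=\exp(-w^q/d^r)$.
\item[(ii)] If $c(d)=d^{1/p}\ell(d)^{1/q}$ for $d>0$, where $\ell\ge1$ and $e^{-\ell(d)}/d$ is non-increasing, then $A(c)\le\int_0^ve^{-\ell(s)}\,ds/s$.
\end{itemize}
\end{lemma}

Our intervals are centered at the sample mean $\bar X_n$, and are finite only when the sample range is small compared with $n^{1/p}$. Let
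\[
D_n=\max_{i\le n}X_i-\min_{i\le n}X_i,\qquad
\widehat\Delta_n=\Big(v-\frac1n\sum_{i=1}^n|X_i-\bar X_n|^p\Big)_+ .
\]

\begin{theorem}\label{thm:UB}
Let $p\in(1,2)$ and $\eta,\beta\in(0,1)$, and let $g:[0,v]\to[0,\infty]$ be non-decreasing. Put
\[
R=\max\Big\{\Big(\frac4\eta\Big)^{r},\ \Big(\frac{49}{(2-p)\eta^2\beta}\Big)^{1/(2-p)}\Big\},
\]
and call a time $n$ \emph{quiet} if $D_n+Rv^{1/p}\le(vn)^{1/p}/(4R^3)$. Let $I_n=[\bar X_n-\rho_n,\bar X_n+\rho_n]$, where
\[
\rho_n=n^{-1/q}\Big(g\big(\min\{\widehat\Delta_n+\eta v,\,v\}\big)+\eta v^{1/p}\Big)
\]
at quiet times and $\rho_n=\infty$ otherwise. Then $\err(P)\le A(g)+\beta$ for every $P\in\cP$. Moreover, with $Z=(16R^3|X_1-\mu|)^p/v$, every integer $N\ge(8R^4)^p$ satisfies
\begin{equation}\label{eq:quiet}
\PP(\text{all }n\ge N\text{ are quiet})\ge1-\E[Z;\,Z>N].
\end{equation}
In particular, almost surely all large $n$ are quiet.
\end{theorem}

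For example, let $\alpha\le1/e$, and take $g\equiv(1+\eta)v^{1/p}(\log(1/\alpha))^{1/q}$ and $\beta=\alpha-\alpha^{(1+\eta)^q}$. By Lemma~\ref{lem:A}(i) this gives a $(1-\alpha)$-CS, and for $N\ge(8R^4)^p$,
\begin{equation}\label{eq:simple}
\PP\Big(W_n\le2(1+2\eta)\,v^{1/p}\Big(\frac{\log(1/\alpha)}n\Big)^{\frac{p-1}p}\text{ for all }n\ge N\Big)\ge1-\E[Z;\,Z>N].
\end{equation}
The right side tends to one as $N\to\infty$.

The simultaneous width bound in~\cite[Theorem 3]{BFLS22} is at least a constant times $\sum_{i\le n}\lambda_i^p/\sum_{i\le n}\lambda_i$, for weights with $\sum_i\lambda_i^p=\infty$. By H\"older's inequality this ratio is at least $n^{-1/q}(\sum_{i\le n}\lambda_i^p)^{1/q}$. Thus \eqref{eq:simple} improves that bound by an unbounded factor, for every admissible choice of weights.

To avoid infinite intervals, one can reserve a small part of $\alpha$ for a Catoni-style CS and intersect the two sequences. The result inherits the finite-sample bounds of that CS at the reserved level, and the effect on our constants is arbitrarily small.

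\section{Lower Bound for Infinite Variance ($p<2$)}\label{sec:LB}

The next theorem makes no assumption on how the intervals are centered, or on how the error is divided between the two sides.

\begin{theorem}\label{thm:LB}
Let $p\in(1,2)$ and $0<\alpha<1/(2e)$, and consider any $(1-\alpha)$-CS.
\begin{itemize}
\item[(i)] For every $P\in\cP$ with $\Delta(P)>0$ and every $x\ge\log(2e)$,
\[
\PP_P\big(\Gamma\le\Delta(P)^{1/p}x^{1/q}\big)\le\alpha e^x .
\]
\item[(ii)] If \eqref{eq:attain} holds for a profile $c$, then $A(c)\le\alpha$.
\end{itemize}
\end{theorem}

The proof perturbs $P$ by a rare distant atom, an idea that goes back to Bahadur and Savage~\cite{BS56} and is used for this moment class in~\cite{DLLO16}. Two further steps give the exact answer. We average over the sign and the scale of the atom, so that asymmetric or oscillating intervals gain nothing. We then repeat the perturbation at larger and larger scales, which accumulates the risks in~\eqref{eq:A}.

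\section{Optimal Confidence Sequence for $p\in(1,2]$}\label{sec:OPT}

Our main result says that $A(c)$ is exactly the threshold level for the profile $c$.

\begin{theorem}\label{thm:main}
Let $p\in(1,2)$ and $0<\alpha<1/(2e)$. A profile $c$ is attainable at level $\alpha$ if $A(c)<\alpha$, and is not attainable at level $\alpha$ if $A(c)>\alpha$. Furthermore, with infima taken over all $(1-\alpha)$-confidence sequences, the following hold.
\begin{itemize}
\item[(a)] For every $P\in\cP$,
\[
\inf\ \operatorname{ess\,sup}_P\Gamma=\Delta(P)^{1/p}\big(\log(1/\alpha)\big)^{1/q}.
\]
\item[(b)] In the worst case over the class,
\[
\inf\ \sup_{P\in\cP}\ \operatorname{ess\,sup}_P\Gamma=v^{1/p}\big(\log(1/\alpha)\big)^{1/q}.
\]
\item[(c)] For every $\vep\in(0,1]$, the profile
\[
c_\vep(d)=d^{1/p}\Big(\log\frac1{\vep\alpha}+(1+\vep)\log\log\frac{e^2v}d\Big)^{1/q},\qquad c_\vep(0)=0,
\]
is attainable at level $\alpha$. Every profile attainable at level $\alpha$ satisfies
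\[
\limsup_{d\downarrow0}\frac{c(d)}{d^{1/p}(\log\log(v/d))^{1/q}}\ge1 .
\]
\end{itemize}
\end{theorem}

We do not decide the boundary case $A(c)=\alpha$, or whether the infima are achieved in general. Neither question affects the constants.

By (c), the optima in (a) cannot all be reached by one CS, even up to a constant factor. Part (c) also gives a CS with $W_n=o(n^{-1/q})$ almost surely whenever the moment bound is exact.

It is instructive to compare (b) with Catoni's interval tuned to one sample size. To first order, with the best influence function, that interval has half-width $B_pv^{1/p}(\log(2/\alpha)/n)^{1/q}$, where $B_p=\sqrt p\,(2-p)^{(2-p)/(2p)}>1$. For small $\eta$, the CS in \eqref{eq:simple} is therefore eventually \textit{shorter} than this fixed-sample interval, under every $P\in\cP$. This is compatible with the minimax optimality of $B_p$ as $\alpha\downarrow0$~\cite{PZ26}, because the convergence in \eqref{eq:simple} is not uniform in $P$.

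For $p=2$ the fluctuations of the observed data dominate, and the constant is determined by the variance $\sigma^2(P)$.

\begin{theorem}\label{thm:two}
Let $p=2$ and $\alpha\in(0,1)$. There is a $(1-\alpha)$-CS such that, for every $P\in\cP$,
\[
\lim_{n\to\infty}\frac{W_n}{\sqrt{2\log\log n/n}}=2\sigma(P)\quad\text{almost surely.}
\]
Conversely, let $0<\sigma^2\le v$ and $0<\kappa<1$. No $(1-\alpha)$-CS has the upper limit of this ratio bounded by $2\kappa\sigma$ almost surely under $N(\theta,\sigma^2)$ for every $\theta\in\mathbb R$.
\end{theorem}

The converse is a variant of Farrell's classical lower bound~\cite{Far64}; see also~\cite{DH24}. We include a short proof of the form needed here.

\section{Proofs of Main Results}\label{sec:proofs}

Dividing the data by $v^{1/p}$ and replacing $c(d)$ by $c(vd)/v^{1/p}$ leaves $A(c)$ unchanged, since $r=q/p$. We therefore take $v=1$. Write $Y_i=X_i-\mu$, let $Y$ be a copy of $Y_1$, and put $\bar Y_n=\bar X_n-\mu$ and $M_n=\max_{i\le n}|Y_i|$.

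We use three standard inequalities. Let $S_n$ be the partial sums of finitely many independent centered variables with total variance at most $V$.
\begin{itemize}
\item Kolmogorov's inequality: $\PP(\max_n|S_n|>x)\le V/x^2$.
\item Bernstein's inequality, in maximal form: if the summands are bounded by $B$ in absolute value, then $\PP(\max_n|S_n|>\sqrt{2Vu}+Bu/3)\le2e^{-u}$.
\item Harris's inequality~\cite{Har60,BLM13}: if $F_1,\ldots,F_m$ are events that are coordinatewise increasing in finitely many independent real variables, then $\PP(\bigcap_jF_j)\ge\prod_j\PP(F_j)$.
\end{itemize}

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:A}}:
For $\ell\ge1$ and $0<y\le1$ we have $\ell(y^{-r}-1)\ge1/y-1\ge\log(1/y)$. Hence
\begin{equation}\label{eq:elem}
\exp(-\ell y^{-r})\le ye^{-\ell}.
\end{equation}
The risk of a chain is at most $\sum_k\pi_k$.

In (i), links starting above $d$ have risk zero. To the others apply \eqref{eq:elem} with $\ell=w^q/d^r$ and $y=(d_{k-1}-d_k)/d$. These values of $y$ sum to at most one, so $A(c)\le e^{-\ell}$. The chain $d>0$ gives equality.

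In (ii), apply \eqref{eq:elem} with $y=(d_{k-1}-d_k)/d_{k-1}$ to get
\[
\pi_k\le(d_{k-1}-d_k)\frac{e^{-\ell(d_{k-1})}}{d_{k-1}}\le\int_{d_k}^{d_{k-1}}e^{-\ell(s)}\frac{ds}s,
\]
and sum over $k$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:UB}}:
Let $T(x)=\E[|Y|^p;|Y|>x]$. For $2^k\le n<2^{k+1}$ set $x_n=2^{k/p}/R$, so that
\begin{equation}\label{eq:xn}
n^{1/p}/(2R)<x_n\le n^{1/p}/R .
\end{equation}

\textit{Step 1: the truncated observations.} This step is the usual truncation argument for the Marcinkiewicz--Zygmund law. Let $E$ be the event that $|Y_1|\le R$ and that, for all $n$,
\begin{align}
\Big|\sum_{i=1}^nY_i\ind(|Y_i|\le x_n)-n\E[Y;|Y|\le x_n]\Big|&\le\frac\eta2n^{1/p},\label{eq:E1}\\
\sum_{i=1}^n|Y_i|^p\ind(|Y_i|\le x_n)-n\E[|Y|^p;|Y|\le x_n]&\le\frac\eta2n.\label{eq:E2}
\end{align}
Apply Kolmogorov's inequality for each $k$, to the first $2^{k+1}$ summands. The probability that \eqref{eq:E1} ever fails is at most
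\[
\frac8{\eta^2}\E\Big[Y^2\sum_{k\ge0:\,2^{k/p}\ge R|Y|}2^{-k(2-p)/p}\Big]
\le\frac{8\,\E|Y|^p}{\eta^2R^{2-p}(1-2^{-(2-p)/p})}\le\frac{32}{(2-p)\eta^2R^{2-p}},
\]
where we used $1-2^{-s}\ge s/2$ on $[0,1]$. Likewise, the probability that \eqref{eq:E2} ever fails is at most
\[
\frac8{\eta^2}\E\Big[|Y|^{2p}\sum_{k\ge0:\,2^k\ge R^p|Y|^p}2^{-k}\Big]\le\frac{16}{\eta^2R^p}.
\]
Since $\PP(|Y_1|>R)\le R^{-p}$ and $p>2-p$, we obtain $\PP(E^c)\le49/((2-p)\eta^2R^{2-p})\le\beta$.

\textit{Step 2: the unobserved tail.} Call $n$ \textit{critical} if
\begin{equation}\label{eq:crit}
n^{1/q}\,\E\big[|Y|;\,x_n<|Y|\le Rn^{1/p}\big]>g(T(x_n)).
\end{equation}
This property depends on $P$ and not on the sample. Let $n_1$ be the first critical time, and let $n_{j+1}$ be the first critical $n$ with $x_n\ge Rn_j^{1/p}$. This increasing sequence may be empty, finite or infinite. The bands $H_j=(x_{n_j},Rn_j^{1/p}]$ are disjoint and ordered from left to right. Define
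\[
F_j=\{M_{n_j}>x_{n_j}\},\qquad F=\bigcap_jF_j .
\]
We claim that $\PP(F)\ge1-A(g)$.

Fix $m$ such that $n_m$ exists. Put $d_{j-1}=T(x_{n_j})$ for $1\le j\le m$, and $d_m=0$. By \eqref{eq:crit} and the ordering of the bands,
\[
0<\E\big[|Y|^p;|Y|\in H_j\big]\le d_{j-1}-d_j ,
\]
so $(d_j)$ is a chain. H\"older's inequality and \eqref{eq:crit} give
\[
g(d_{j-1})<(d_{j-1}-d_j)^{1/p}\big(n_j\PP(|Y|\in H_j)\big)^{1/q}.
\]
It follows that
\[
\PP(F_j^c)\le\exp\{-n_j\PP(|Y|\in H_j)\}\le\exp\Big\{-\frac{g(d_{j-1})^q}{(d_{j-1}-d_j)^r}\Big\}.
\]
The events $F_j$ are increasing in the independent variables $|Y_i|$. Harris's inequality yields $\PP(F_1\cap\cdots\cap F_m)\ge1-A(g)$ for every such $m$, which proves the claim.

Now let $n$ be any critical time, and let $n_j$ be the last selected time with $n_j\le n$. The selection rule implies $x_n<Rn_j^{1/p}$. Using \eqref{eq:xn} twice, we get on $F$
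\begin{equation}\label{eq:loud}
n^{1/p}<2Rx_n<2R^2n_j^{1/p}<4R^3x_{n_j}<4R^3M_n .
\end{equation}

\textit{Step 3: coverage.} Suppose that $E\cap F$ occurs and that $n$ is quiet. Then
\[
M_n\le D_n+|Y_1|\le n^{1/p}/(4R^3)\le x_n .
\]
So $n$ is not critical, by \eqref{eq:loud}, and all indicators in \eqref{eq:E1} and \eqref{eq:E2} equal one. As $\E Y=0$, \eqref{eq:E1} gives
\begin{equation}\label{eq:mean}
|\bar Y_n|\le\frac\eta2n^{-1/q}+\E\big[|Y|;|Y|>x_n\big].
\end{equation}
We have $\E[|Y|;|Y|>Rn^{1/p}]\le R^{1-p}n^{-1/q}\le\eta n^{-1/q}/4$. Together with the failure of \eqref{eq:crit}, this shows that
\begin{equation}\label{eq:mean2}
|\bar Y_n|\le n^{-1/q}\big(g(T(x_n))+\eta\big).
\end{equation}

It remains to bound $T(x_n)$ from the data. Quietness implies $n^{1/p}\ge4R^4$, and hence $x_n\ge R^3$. Thus $n^{-1/q}\le x_n^{1-p}\le(\eta/4)^3$, and \eqref{eq:mean} gives $|\bar Y_n|\le2x_n^{1-p}\le\eta/32$. By \eqref{eq:E2},
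\[
m_n:=\frac1n\sum_{i=1}^n|Y_i|^p\le1-T(x_n)+\eta/2\le3/2 .
\]
The function $z^p$ is $4$-Lipschitz on $[0,2]$, so Minkowski's inequality yields
\[
\frac1n\sum_{i=1}^n|X_i-\bar X_n|^p\le\big(m_n^{1/p}+|\bar Y_n|\big)^p\le m_n+4|\bar Y_n|\le1-T(x_n)+\eta .
\]
Therefore $T(x_n)\le\min\{\widehat\Delta_n+\eta,1\}$. Since $g$ is non-decreasing, \eqref{eq:mean2} gives $\mu\in I_n$. We conclude that $\err(P)\le\PP(F^c)+\PP(E^c)\le A(g)+\beta$.

\textit{Step 4: quiet times.} Let $Z_i=(16R^3|Y_i|)^p$, and suppose that $Z_i\le\max\{i,N\}$ for all $i$. For $n\ge N$, both $2M_n$ and $R$ are then at most $n^{1/p}/(8R^3)$. As $D_n\le2M_n$, the time $n$ is quiet. Finally, $\sum_i\PP(Z_i>\max\{i,N\})\le\E[Z;Z>N]$, which proves \eqref{eq:quiet}. This bound tends to zero because $\E Z<\infty$. \hfill$\square$

\medskip
The lower bound rests on the following perturbation step. For $t>0$ and $a\in[0,\infty]$, put
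\[
f_t(a)=\exp(-a^q/t^r),\qquad h_t(a)=\min\{f_t(a),1/(2e)\}.
\]

\begin{lemma}\label{lem:pert}
Fix any sequence of intervals $(I_n)$, a distribution $P\in\cP$ and $0<t<\Delta(P)$. Let $C=\{\mu(P)\in I_n\text{ for all }n\}$. There are $Q_j\in\cP$ with $\Delta(Q_j)\to\Delta(P)-t$ and
\[
\liminf_{j\to\infty}\err(Q_j)\ge\err(P)+\E_P[h_t(\Gamma);C].
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:pert}}:
Write $\mu=\mu(P)$. For $\lambda>0$ define
\[
\gamma_\lambda=t^{1/p}\lambda^{1/q},\qquad z_\lambda=\frac{\gamma_\lambda}{1-e^{-\lambda}},\qquad
Q_\lambda^\pm=e^{-\lambda}P+(1-e^{-\lambda})\delta_{\mu\pm z_\lambda}.
\]
The mean of $Q_\lambda^\pm$ is $\mu\pm\gamma_\lambda$. Its $p^{th}$ central moment is
\[
e^{-\lambda}\E_P|Y\mp\gamma_\lambda|^p+te^{-p\lambda}\Big(\frac\lambda{1-e^{-\lambda}}\Big)^{p-1},
\]
which tends to $\E_P|Y|^p+t$ as $\lambda\downarrow0$. Hence $Q^\pm_\lambda\in\cP$ for small $\lambda$, and its slack tends to $\Delta(P)-t$.

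Let $\tau_\lambda^\pm$ be the first $n$ with $\mu\pm\gamma_\lambda\notin I_n$, and $\infty$ if there is none. Since $Q_\lambda^\pm\ge e^{-\lambda}P$ as measures,
\begin{equation}\label{eq:com}
\err(Q_\lambda^\pm)\ge\sum_{n\ge1}e^{-\lambda n}\PP_P(\tau^\pm_\lambda=n)=\E_Pe^{-\lambda\tau_\lambda^\pm}.
\end{equation}
For $K>1$, average over the sign and the scale:
\[
G_K=\frac1{\log K}\int_{K^{-2}}^{K^{-1}}\frac{e^{-\lambda\tau_\lambda^+}+e^{-\lambda\tau_\lambda^-}}2\,\frac{d\lambda}\lambda .
\]
We bound $\liminf_{K\to\infty}G_K$ on each sample path.

On $C^c$, some closed interval $I_n$ omits $\mu$, and therefore a neighborhood of $\mu$. Then $\tau_\lambda^\pm\le n$ for all small $\lambda$, so $G_K\to1$.

On $C$, define for real $s\ge1$ the nonnegative quantities
\[
a(s)=s^{1/q}(U_{\lfloor s\rfloor}-\mu),\qquad b(s)=s^{1/q}(\mu-L_{\lfloor s\rfloor}).
\]
If $\lambda>\lambda(s):=a(s)^q/(st^r)$, then $\mu+\gamma_\lambda>U_{\lfloor s\rfloor}$, and so $\tau_\lambda^+\le s$. Consequently
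\[
e^{-\lambda\tau_\lambda^+}=\int_0^\infty\lambda e^{-\lambda s}\ind(\tau_\lambda^+\le s)\,ds\ge\int_K^{K^2}\lambda e^{-\lambda s}\ind(\lambda>\lambda(s))\,ds .
\]
Now $\int_{\lambda(s)}^\infty e^{-\lambda s}d\lambda=f_t(a(s))/s$. The ranges $\lambda<K^{-2}$ and $\lambda>K^{-1}$ contribute at most $K^{-2}$ and $e^{-s/K}/s$ to this integral. By Tonelli's theorem,
\begin{equation}\label{eq:avg}
\int_{K^{-2}}^{K^{-1}}e^{-\lambda\tau_\lambda^+}\frac{d\lambda}\lambda
\ge\int_K^{K^2}\Big(\frac{f_t(a(s))}s-\frac1{K^2}-\frac{e^{-s/K}}s\Big)ds
\ge\int_K^{K^2}f_t(a(s))\frac{ds}s-2 .
\end{equation}
The same bound holds for $\tau_\lambda^-$ and $b(s)$.

Next, for all $a,b\in[0,\infty]$,
\begin{equation}\label{eq:conv}
\frac{f_t(a)+f_t(b)}2\ge h_t\Big(\frac{a+b}2\Big).
\end{equation}
Indeed, $f_t$ is convex on $\{a:a^q/t^r\ge1/p\}$, which proves \eqref{eq:conv} when both points lie there. Otherwise one of $f_t(a),f_t(b)$ exceeds $e^{-1/p}>1/e$, and the left side exceeds $1/(2e)$.

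We have $\limsup_s(a(s)+b(s))/2=\Gamma$, and $h_t$ is continuous and non-increasing. So \eqref{eq:avg} and \eqref{eq:conv} give $\liminf_KG_K\ge h_t(\Gamma)$ on $C$. By Fatou's lemma,
\[
\liminf_{K\to\infty}\E_PG_K\ge\err(P)+\E_P[h_t(\Gamma);C].
\]
By \eqref{eq:com}, for each $K$ some sign and some $\lambda\le1/K$ satisfy $\err(Q_\lambda^\pm)\ge\E_PG_K$. Choosing these distributions along $K\to\infty$ proves the lemma. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:LB}}:
(i) Let $w=\Delta(P)^{1/p}x^{1/q}$. Since $\err(P)=\PP_P(C^c)$, Lemma~\ref{lem:pert} gives
\[
\alpha\ge\E_Ph_t(\Gamma)\ge h_t(w)\,\PP_P(\Gamma\le w).
\]
As $t\uparrow\Delta(P)$ we have $h_t(w)\to e^{-x}$, and the claim follows.

(ii) Fix a chain. Its risk is continuous in $d_m$, so we may assume $d_m>0$. Put $\pi_k'=\min\{\pi_k,1/(2e)\}$. We show by induction on $k=0,\ldots,m$ that there is a sequence $(P_i)$ in $\cP$ with
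\begin{equation}\label{eq:ind}
\Delta(P_i)\to d_k,\qquad\limsup_i\big(1-\err(P_i)\big)\le\prod_{l=1}^k(1-\pi_l').
\end{equation}
For $k=0$, take the symmetric distribution on $\pm(1-d_0)^{1/p}$.

Suppose that $(P_i)$ satisfies \eqref{eq:ind} for $k-1$, and put $t=d_{k-1}-d_k$. Then $t<\Delta(P_i)$ for large $i$. By Lemma~\ref{lem:pert} and \eqref{eq:attain}, there is $P_i'\in\cP$ whose slack is within $1/i$ of $\Delta(P_i)-t$ and which satisfies
\[
1-\err(P_i')\le\big(1-\err(P_i)\big)\big(1-h_t(c(\Delta(P_i)))\big)+1/i .
\]
By continuity of $c$, $h_t(c(\Delta(P_i)))\to\pi_k'$. So $(P_i')$ satisfies \eqref{eq:ind} for $k$.

The case $k=m$ gives $1-\prod_k(1-\pi_k')\le\alpha$. In particular every $\pi_k'$ is at most $\alpha<1/(2e)$, and so equals $\pi_k$. Thus the risk of the chain is at most $\alpha$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}}:
Non-attainability when $A(c)>\alpha$ is Theorem~\ref{thm:LB}(ii). For the upper bounds, note that $\widehat\Delta_n\to\Delta(P)$ almost surely, by the strong law and Minkowski's inequality. The CS of Theorem~\ref{thm:UB} therefore satisfies
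\begin{equation}\label{eq:Gamma}
\Gamma\le g\big(\min\{\Delta(P)+2\eta,1\}\big)+\eta\quad\text{almost surely.}
\end{equation}
Suppose that $A(c)<\alpha$, and put $\kappa=(\alpha-A(c))/7<1/e$. Then $c(d)>0$ for $d>0$, since otherwise some link has risk one. We must remove the loss $\eta$ in \eqref{eq:Gamma}. Since $c(0)$ may vanish, we do this separately on a sequence of ranges of the slack.

\textit{Step 1: splitting the range of the slack.} Let $A_s$ be the supremum of the risks, under $c$, of chains with $d_0\le s$. We claim that $A_s\to0$ as $s\downarrow0$. Otherwise there is $\gamma>0$ such that below every positive level lies a chain of risk greater than $\gamma$. By continuity its last point can be taken positive. Placing $j$ such chains one below another, with connecting links, gives $A(c)\ge1-(1-\gamma)^j$ for every $j$. This contradicts $A(c)<1$.

Choose $1=s_0>s_1>\cdots\downarrow0$ with $A_{s_j}\le\kappa2^{-j}$ for $j\ge1$. For $j\ge0$ define
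\[
\tilde c_j(d)=c(\max\{d,s_{j+2}\}),\qquad
c_j(d)=\begin{cases}\tilde c_j(d),&d\le s_j,\\ \infty,&d>s_j.\end{cases}
\]
Consider any chain under $c_j$. Links starting above $s_j$ have risk zero. Those starting in $(s_{j+2},s_j]$ form a chain of risk at most $A_{s_j}$. For the remaining links, note that $\exp(-c(s_{j+2})^q/s_{j+2}^r)\le A_{s_{j+2}}<1/e$. Lemma~\ref{lem:A}(i) then bounds the risk of the chain they form by $A_{s_{j+2}}$. Hence $A(c_j)\le A_{s_j}+A_{s_{j+2}}$, and
\begin{equation}\label{eq:sumA}
\sum_{j\ge0}A(c_j)\le A(c)+2\kappa .
\end{equation}

\textit{Step 2: shrinking each $c_j$.} Let $0<\theta<1$ with $\theta^q\ge1/2$. A link of length $t\le1$ with positive risk $e^{-x}$ under $c_j$ has $x\ge c(s_{j+2})^q/t$. Replacing $c_j$ by $\theta c_j$ increases its risk by
\[
e^{-\theta^qx}-e^{-x}\le(1-\theta^q)xe^{-x/2}\le\frac{3(1-\theta^q)}x\le\frac{3(1-\theta^q)\,t}{c(s_{j+2})^q}.
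\]
The lengths in a chain sum to at most one, so $A(\theta c_j)\le A(c_j)+3(1-\theta^q)/c(s_{j+2})^q$. Choose $\theta_j<1$ with $A(\theta_jc_j)\le A(c_j)+\kappa2^{-j}$.

The function $\tilde c_j$ is uniformly continuous and bounded away from zero. We can therefore choose $0<\eta_j\le(s_j-s_{j+1})/2$ such that
\begin{equation}\label{eq:eta}
\theta_j\tilde c_j(\min\{d+2\eta_j,1\})+\eta_j\le\tilde c_j(d)\quad\text{for all }d\in[0,1].
\end{equation}

\textit{Step 3: intersection.} Apply Theorem~\ref{thm:UB} with $(g,\eta,\beta)=(\theta_jc_j,\eta_j,\kappa2^{-j})$, and intersect the resulting concentric intervals over $j\ge0$. By \eqref{eq:sumA} and a union bound, the error probability is at most $A(c)+6\kappa<\alpha$.

Write $\Delta=\Delta(P)$. By \eqref{eq:Gamma} and \eqref{eq:eta}, almost surely $\Gamma\le\tilde c_j(\Delta)$ for $j=0$, and also for every $j$ with $\Delta\le s_{j+1}$. If $\Delta>s_2$, take $j=0$. If $0<\Delta\le s_2$, take the $j$ with $s_{j+2}<\Delta\le s_{j+1}$. If $\Delta=0$, let $j\to\infty$. In every case $\Gamma\le c(\Delta)$, so $c$ is attainable.

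\textit{Parts (a) and (b).} Put $\ell=\log(1/\alpha)>\log(2e)$. If $\Delta(P)>0$, Theorem~\ref{thm:LB}(i) shows that $\Gamma>\Delta(P)^{1/p}x^{1/q}$ with positive probability for each $x\in[\log(2e),\ell)$. This proves the lower bound in (a), which is trivial when $\Delta(P)=0$. Taking $P$ to be a point mass gives the lower bound in (b).

The upper bound in (b) follows from \eqref{eq:simple}. For (a), let $d=\min\{\Delta(P)+2\eta,1\}$. Apply Theorem~\ref{thm:UB} with $g=(1+\eta)d^{1/p}\ell^{1/q}$ on $[0,d]$, $g=\infty$ on $(d,1]$, and $\beta=\alpha-\alpha^{(1+\eta)^q}$. By Lemma~\ref{lem:A}(i) this is a $(1-\alpha)$-CS. Now use \eqref{eq:Gamma} and let $\eta\downarrow0$.

\textit{Part (c).} Write $c_\vep(d)=d^{1/p}\ell(d)^{1/q}$ and $y=\log(e^2/d)\ge2$. Then $\ell(d)\ge1$, and the derivative of $c_\vep^q$ is $d^{r-1}(r\ell(d)-(1+\vep)/y)\ge0$. So $c_\vep$ is a profile. The function $e^{-\ell(d)}/d=\vep\alpha/(d\,y^{1+\vep})$ is non-increasing, because $y\ge1+\vep$. Lemma~\ref{lem:A}(ii) gives
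\[
A(c_\vep)\le\vep\alpha\int_2^\infty y^{-1-\vep}dy=2^{-\vep}\alpha<\alpha .
\]
Conversely, suppose that $c(d)^q\le a\,d^r\log\log(1/d)$ for some $a<1$ and all small $d$. Choose $\theta\in(0,1)$ with $a(1-\theta)^{-r}\le1$. For large $k$, the link from $\theta^k$ to $\theta^{k+1}$ has risk at least $1/(k\log(1/\theta))$. These risks have an infinite sum. Hence $A(c)=1$, and $c$ is not attainable. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:two}}:
\textit{Construction.} We use geometric blocks of time, as in stitching~\cite{HRMS21}. Let $\widehat\sigma_n^2=n^{-1}\sum_{i\le n}(X_i-\bar X_n)^2$. We first show that for all $\zeta,\beta\in(0,1)$ there is $N=N(\zeta,\beta)$ such that, under every $P\in\cP$, with probability at least $1-\beta$,
\begin{equation}\label{eq:lil}
|\bar Y_n|\le\big(\widehat\sigma_n+\sqrt{5\zeta}+11\zeta\big)\sqrt{\frac{2\log\log n}n}\quad\text{for all }n\ge N\text{ with }D_n\le\frac{\sqrt n}2 .
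\end{equation}
Let $K$ be large, depending only on $\zeta$ and $\beta$. For $k\ge K$ put
\[
b_k=(1+\zeta)^k,\qquad u_k=(1+\zeta)\log k,\qquad y_k=\zeta\sqrt{b_k/u_k}.
\]
Define $Y_{ik}'=Y_i\ind(|Y_i|\le y_k)$ and $Y_{ik}''=Y_i\ind(y_k<|Y_i|\le\sqrt{b_k})$, and let $\sigma_k^2=\E(Y'_{1k})^2\le1$. Consider the event that $|Y_1|\le\sqrt{b_K}/2$ and that, for all $k\ge K$ and $n\le b_k$,
\begin{align}
\Big|\sum_{i\le n}(Y'_{ik}-\E Y'_{ik})\Big|&\le(\sigma_k+\zeta)\sqrt{2b_ku_k},\label{eq:B1}\\
\Big|\sum_{i\le n}\big((Y'_{ik})^2-\sigma_k^2\big)\Big|&\le2\zeta b_k,\label{eq:B2}\\
\Big|\sum_{i\le n}(Y''_{ik}-\E Y''_{ik})\Big|&\le\zeta\sqrt{2b_ku_k}.\label{eq:B3}
\end{align}
The condition on $Y_1$ fails with probability at most $4/b_K$. Apply Bernstein's inequality with $(V,B)=(b_k\sigma_k^2,2y_k)$ and with $(V,B)=(b_ky_k^2,y_k^2)$. It shows that \eqref{eq:B1} or \eqref{eq:B2} fails with total probability at most $4\sum_{k\ge K}k^{-1-\zeta}$. By Kolmogorov's inequality, \eqref{eq:B3} fails with total probability at most
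\[
\sum_{k\ge K}\frac{\E(Y''_{1k})^2}{2\zeta^2u_k}\le\frac1{2\zeta^2}\sup_{y>0}\ \sum_{k\ge K:\ y_k<y\le\sqrt{b_k}}\frac1{u_k}.
\]
The last sum has finitely many terms. If $m\ge K$ is its largest index, then every index $k$ in it satisfies $b_k\ge y^2>\zeta^2b_m/u_m$. Hence $m-k=O(\log\log m)$, and the sum is $O(\log\log m/\log m)$, with constants depending only on $\zeta$. All these failure probabilities tend to zero as $K\to\infty$, uniformly in $P$. So the event has probability at least $1-\beta$ for large $K$.

On this event, let $b_{k-1}<n\le b_k$ with $k>K$, and suppose $D_n\le\sqrt n/2$. Then $M_n\le\sqrt{b_k}$, so $Y_i=Y_{ik}'+Y_{ik}''$ for $i\le n$. Also $n|\E[Y;|Y|\le\sqrt{b_k}]|\le\sqrt{b_k}$, because $\E Y=0$ and $\E Y^2\le1$. For large $K$ we have $1\le\zeta\sqrt{2u_k}$ and $b_ku_k\le(1+\zeta)^3n\log\log n$. Thus \eqref{eq:B1} and \eqref{eq:B3} give
\[
|\bar Y_n|\le(1+\zeta)^{3/2}(\sigma_k+3\zeta)\sqrt{\frac{2\log\log n}n}\le(\sigma_k+11\zeta)\sqrt{\frac{2\log\log n}n}.
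\]
In particular $\bar Y_n^2\le\zeta$ for large $K$. By \eqref{eq:B2}, $\sigma_k^2\le\widehat\sigma_n^2+\bar Y_n^2+4\zeta\le\widehat\sigma_n^2+5\zeta$. This proves \eqref{eq:lil}, with any $N>b_K$.

Now use \eqref{eq:lil} with $\zeta=2^{-j}$ and $\beta=\alpha2^{-j}$ for all $j\ge1$. At time $n$, take the infimum of the radii that apply, or $\infty$ if none does. This gives a $(1-\alpha)$-CS centered at $\bar X_n$. Almost surely $\widehat\sigma_n\to\sigma(P)$, and $D_n=o(\sqrt n)$ by the Borel--Cantelli lemma. The stated limit follows.

\textit{Converse.} Suppose that such a CS exists, and rescale so that $\sigma=1$. Draw $\theta\sim N(0,1)$, and then draw the data from $N(\theta,1)$. At time $n_k=k!$ the posterior law of $\theta$ is $N(\widehat\theta_k,s_k^2)$, with $s_k=(n_k+1)^{-1/2}$. Fix $\kappa'\in(\kappa,1)$, and put $w_k=\kappa'\sqrt{2\log k}$ and $J_k=\bigcap_{j\le k}I_{n_j}$. The event
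\[
G_k=\big\{W_{n_k}\le2w_ks_k\big\}\cap\big\{[\widehat\theta_k-(w_k+1)s_k,\ \widehat\theta_k+(w_k+1)s_k]\subset J_{k-1}\big\}
\]
is determined by the first $n_k$ observations. It occurs if the following four conditions hold.
\begin{itemize}
\item $\theta\in J_{k-1}$. This has probability at least $1-\alpha$.
\item $W_{n_k}\le2w_ks_k$. This has probability tending to one, since $\log\log n_k\sim\log k$.
\item $|\theta-\widehat\theta_k|\le w_ks_k$. This also has probability tending to one.
\item No endpoint of $J_{k-1}$ is within $(2w_k+1)s_k$ of $\theta$. The posterior density at time $n_{k-1}$ is at most $1/s_{k-1}$, so this fails with probability at most $4(2w_k+1)s_k/s_{k-1}\to0$.
\end{itemize}
Hence $\liminf_k\PP(G_k)\ge1-\alpha$. On $G_k$, the posterior probability of $J_{k-1}\setminus I_{n_k}$ is at least
\[
\PP\big(w_k<|N(0,1)|\le w_k+1\big)=k^{-(\kappa')^2+o(1)}.
\]
Therefore $\sum_k\PP(\theta\in J_{k-1}\setminus J_k)=\infty$. This is impossible, because these events are disjoint. \hfill$\square$

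\section{Conclusion}

For i.i.d.\ data with a bounded $p^{th}$ central moment and $p<2$, the eventual width of an optimal confidence sequence is governed by the part of the tail that has not yet been observed. The chain functional $A$ measures the resulting risk exactly. It gives the optimal constant at each distribution, the optimal constant over the class, and the cost of adapting to the unknown slack, all at a fixed confidence level. For $p=2$, a variance bound alone suffices for the sharp iterated logarithm width with the true variance. The boundary case $A(c)=\alpha$ remains open, as does the question of how closely these constants can be approached at moderate sample sizes.

\end{document}
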